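# Sharp error conditions for the convergence of the iterates of subsampled cubic regularization on analytic finite sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subsampled cubic regularization method of Gonçalves drives the sampled gradients to zero when the errors $\nu_t$ in the sampled function values are summable. We study when the iterates themselves converge, assuming analytic components with Lipschitz Hessians, bounded iterates, and $\nu_t\le\bar\nu_t$ for a nonincreasing sequence $\{\bar\nu_t\}$. The condition $\sum\bar\nu_t^{1/3}<\infty$ is always sufficient. The weaker condition $\sum\bar\nu_t^{1/2}<\infty$ suffices if the subproblems are solved exactly, the Hessian and gradient samples coincide, and the sampled functions have Łojasiewicz exponent below $4/5$. The trajectory may then have infinite length, and the proof uses Lipschitz stratifications. Explicit examples with cubic polynomials and adaptively chosen subsamples show that both conditions are necessary for these guarantees whenever $\bar\nu_{t+1}/\bar\nu_t\to1$.

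## 1 Introduction

We consider finite-sum problems

$$\min_{x\in\mathbb R^n} f(x):=\frac1d\sum_{i=1}^d f_i(x), \tag{1}$$

whose components are real analytic and may be nonconvex. The stationary points need not be isolated, so small gradients do not imply that a sequence of iterates has a limit.

The Cubic Regularization Method (CRM) [4, 12] has several variants for (1) that replace the derivatives of $f$ by subsampled ones; see, for example, [3, 7]. The variant of Gonçalves [6] subsamples the function values too. For a nonempty $\mathcal G\subset\{1,\dots,d\}$, let $f_{\mathcal G}:=|\mathcal G|^{-1}\sum_{i\in\mathcal G}f_i$. Iteration $t$ uses the values and gradients of $f_{\mathcal G_t}$ and the Hessian of $f_{\mathcal H_t}$, where $\mathcal H_t\subset\mathcal G_t$. The only accuracy requirement concerns

$$\nu_t:=\max\{|f_{\mathcal G_t}(x_t)-f(x_t)|,\ |f_{\mathcal G_t}(x_{t+1})-f(x_{t+1})|\}. \tag{2}$$

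By [6, Theorem 2.7], $\sum\nu_t<\infty$ implies $\nabla f_{\mathcal G_t}(x_{t+1})\to0$, however the subsamples are chosen. We ask how fast $\nu_t$ must decay for $\{x_t\}$ to converge.

The usual tool for such questions is the Łojasiewicz inequality [10], which shows that bounded descent sequences have finite length [1, 2]. Zhou, Wang and Liang [18] applied it to the CRM, allowing gradient errors of order $\|x_{t+1}-x_t\|^2$. The method of [6] has no such control. Versions of the argument with additive errors are given in [5, 15]. Convergence without finite length is known for stochastic gradient methods, where the noise averages out [16], and for the subgradient method with stepsizes of order $1/t$ [9].

Call a run of the method *exact* if $\mathcal H_t=\mathcal G_t$ and every cubic subproblem is solved to global optimality. Under the Lipschitz Hessian assumption of [6], our results for bounded runs with $\nu_t=\mathcal O(t^{-a})$ read as follows.

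- All such runs converge if and only if $a>3$.
- All exact runs with Łojasiewicz exponent $\kappa<4/5$ converge if and only if $a>2$. For $\kappa\ge4/5$ we prove convergence when $a>3\kappa/(2-\kappa)$, a number smaller than $3$, but we do not claim that this bound is sharp.
- Both requirements in the definition of an exact run matter. A smaller Hessian sample alone, or inexact subproblem solutions alone, raise the threshold from $2$ to $3$, already for $\kappa=2/3$.

The negative statements use adaptively chosen subsamples, which the method and its analysis in [6] allow. They show that summable errors do not give convergence of the iterates, even if $f$ is a convex quadratic and the $f_i$ are cubic polynomials.

The sufficiency of $a>3$ is an adaptation of the finite-length argument. The main result is the sufficiency of $a>2$, since exact runs can have infinite length when $2<a\le3$. We show that an exact step is almost orthogonal to every Lipschitz vector field tangent to a suitable stratification, and that this forces finite $p$-variation for some $p<2$. Lipschitz stratifications are due to Mostowski [11], and Lai and Song [9] used them to bound the diameter of subgradient sequences. We combine them with Young's estimate for Riemann sums [17]. To our knowledge, the resulting criterion, the threshold for exact runs and the examples are new.

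Section 2 recalls the method and proves the general sufficient condition. The stratification criterion is in Subsection 2.1, and exact runs are treated in Subsection 2.2. Section 3 contains the examples, and Section 4 lists what remains open.

## 2 Convergence of the subsampled cubic regularization method

We first restate the method of [6] in terms of the step $s$.

**Algorithm 1.**

**Step 0.** Take $x_0\in\mathbb R^n$, $\theta\ge0$, $\sigma_0>0$ and $\emptyset\ne\mathcal H_0\subset\mathcal G_0\subset\{1,\dots,d\}$. Set $t:=0$.

**Step 1.** Select $\mathcal H_t\subset\mathcal G_t$ with $|\mathcal H_t|\ge|\mathcal H_0|$ and $|\mathcal G_t|\ge|\mathcal G_0|$. Set $\mathcal H:=\mathcal H_t$, and let $\sigma$ be the first of $\sigma_t,2\sigma_t,4\sigma_t,\dots$ that is at least $2\sigma_0$.

**Step 2.** For the model

$$M(s):=\langle\nabla f_{\mathcal G_t}(x_t),s\rangle+\tfrac12\langle\nabla^2f_{\mathcal H}(x_t)s,s\rangle+\tfrac\sigma6\|s\|^3,$$

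find $s$ such that

$$M(s)\le0,\qquad\|\nabla M(s)\|\le\theta\min\{\|s\|^2,\|\nabla f_{\mathcal G_t}(x_t)\|\}. \tag{3}$$

**Step 3.** If

$$f_{\mathcal G_t}(x_t)-f_{\mathcal G_t}(x_t+s)\ge\tfrac\sigma{12}\|s\|^3,\qquad\|\nabla f_{\mathcal G_t}(x_t+s)\|\le\left(\tfrac{3\sigma}4+\sigma_0+\theta\right)\|s\|^2, \tag{4}$$

set $x_{t+1}:=x_t+s$, $\sigma_{t+1}:=\sigma/2$, $t:=t+1$, and go to Step 1. Otherwise, replace $\mathcal H$ by a subset of $\mathcal G_t$ of size $\min\{\lceil\sigma\rceil|\mathcal H_t|,|\mathcal G_t|\}$, double $\sigma$, and go to Step 2.

A *tolerance* is a positive nonincreasing sequence $\{\bar\nu_t\}$ that tends to zero. We make two assumptions.

**(A1)** Each $f_i$ is real analytic on $\mathbb R^n$, and $\nabla^2f_i$ is $L$-Lipschitz.

**(A2)** The sequence $\{x_t\}$ is bounded, and $\nu_t\le\bar\nu_t$ for all $t$, where $\{\bar\nu_t\}$ is a tolerance.

Write

$$h_t:=f_{\mathcal G_t},\qquad s_t:=x_{t+1}-x_t,\qquad D_t:=h_t(x_t)-h_t(x_{t+1}).$$

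The letter $C$ denotes constants that may depend on the run but not on $t$. By [6, Lemma 2.2], the inner loop terminates and $\{\sigma_t\}$ is bounded. Hence (4) gives

$$D_t\ge\tfrac{\sigma_0}6\|s_t\|^3,\qquad\|\nabla h_t(x_{t+1})\|\le C\|s_t\|^2. \tag{5}$$

We say that a run has *Łojasiewicz exponent* $\kappa\in[1/2,1)$ if, for every limit point $\bar x$ and every $\mathcal G$ that occurs infinitely often among the $\mathcal G_t$,

$$|f_{\mathcal G}(x)-f_{\mathcal G}(\bar x)|^\kappa\le C\|\nabla f_{\mathcal G}(x)\|\quad\text{for all $x$ near $\bar x$}. \tag{6}$$

By the Łojasiewicz inequality [10] and compactness, every run satisfying **A1** and **A2** has such an exponent.

The first lemma transfers summability from the errors to the decreases.

**Lemma 2.1.** *Assume **A1** and **A2**, and let the run have Łojasiewicz exponent $\kappa$. If $q\in[1/3,1/2]$ and $\sum\bar\nu_t^q<\infty$, then $\sum D_t^q<\infty$. Moreover, $f(x_t)$ has a limit $\bar f$, and*

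$$|h_t(x_{t+1})-\bar f|\le C\|s_t\|^{2/\kappa}\quad\text{for all large }t. \tag{7}$$

*Proof.* By (2),

$$|f(x_t)-f(x_{t+1})-D_t|\le2\bar\nu_t. \tag{8}$$

Since $\sum\bar\nu_t<\infty$, $D_t\ge0$ and $\{f(x_t)\}$ is bounded, $\sum D_t$ is finite and $f(x_t)$ converges.

We claim that $|h_t(x_{t+1})-\bar f|^\kappa\le C\|\nabla h_t(x_{t+1})\|$ for all large $t$. Otherwise this fails, with constants tending to infinity, along a subsequence on which $\mathcal G_t=\mathcal G$ and $x_{t+1}\to\bar x$. As $\nu_t\to0$, we have $f_{\mathcal G}(\bar x)=\bar f$, which contradicts (6). The claim and (5) give (7).

Put $R_t:=\sum_{k\ge t}D_k$ and $T_t:=\sum_{k\ge t}\bar\nu_k$. Fix $\alpha\in(2/3,1)$ with $\alpha\le2/(3\kappa)$. Summing (8) and using (5) and (7), we get, for large $t$,

$$R_{t+1}\le|h_t(x_{t+1})-\bar f|+2T_t\le CD_t^\alpha+2T_t.$$

Let $N$ be a large power of two. Some $t\in[N,2N)$ has $D_t\le R_N/N$. By the weighted arithmetic-geometric mean inequality,

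$$R_{2N}\le C(R_N/N)^\alpha+2T_N\le\tfrac18R_N+CN^{-\alpha/(1-\alpha)}+2T_N.$$

Thus $Q_N:=N^{1-q}R_N^q$ satisfies

$$Q_{2N}\le2^{1-4q}Q_N+CN^{1-q/(1-\alpha)}+CN^{1-q}T_N^q.$$

Here $2^{1-4q}<1$ and $q>1-\alpha$. With $N$ and $N'$ running over the powers of two, monotonicity of $\{\bar\nu_t\}$ gives

$$\sum_NN^{1-q}T_N^q\le\sum_NN^{1-q}\sum_{N'\ge N}(N'\bar\nu_{N'})^q\le C\sum_{N'}N'\bar\nu_{N'}^q<\infty.$$

Therefore $\sum_NQ_N<\infty$. Finally, $\sum_{N\le t<2N}D_t^q\le Q_N$ by Hölder's inequality. □

**Theorem 2.2** (General runs)**.** *Assume **A1** and **A2**. If $\sum\bar\nu_t^{1/3}<\infty$, then $\sum\|s_t\|<\infty$, and so $\{x_t\}$ converges.*

*Proof.* Combine (5) with Lemma 2.1 for $q=1/3$. □

**Remark 2.3.** By (5), the limit of a convergent run is stationary for every $f_{\mathcal G}$ used infinitely often. It is stationary for $f$ if the gradient errors tend to zero, as assumed in [6, Remark 2.8].

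### 2.1 A convergence criterion that allows infinite length

Let $X\subset\mathbb R^m$ be a compact cube. A *stratification* of $X$ is a chain of closed subanalytic sets

$$\emptyset=X^{-1}\subset X^0\subset\dots\subset X^m=X$$

such that each $X^j\setminus X^{j-1}$ is empty or a smooth $j$-dimensional submanifold. The connected components of these submanifolds are the *strata*. We write $\mathrm{Tan}(y)$ for the tangent space at $y$ of the stratum through $y$. A vector field $V$ is *stratified* if $V(y)\in\mathrm{Tan}(y)$ at every point of its domain. The distance to the empty set is $+\infty$.

We use two published results.

**(F1)** (Parusiński [14]; see also [13].) Given finitely many compact subanalytic subsets of $X$, there are a stratification in which each of them is a union of strata, and a constant $C_0$, with the following property. If $Y$ is compact and $X^{j-1}\subset Y\subset X^j$, then every $\Lambda$-Lipschitz stratified field on $Y$ of norm at most $B$ extends to a $C_0(\Lambda+B)$-Lipschitz stratified field on $X$. Such a stratification is called *Lipschitz*.

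**(F2)** (Kurdyka [8].) Every compact subanalytic set is a finite union of sets in each of which any two points $y,y'$ are joined by an arc of length at most a constant times $\|y-y'\|$.

Fix a Lipschitz stratification. There is then $K\ge\max\{1,\operatorname{diam}X\}$ with the following properties.

**(P1)** If $y\in X^j$, $0<\rho\le\min\{\operatorname{diam}X,\operatorname{dist}(y,X^{j-1})\}$ and $e\in\mathrm{Tan}(y)$ is a unit vector, then some $(K/\rho)$-Lipschitz stratified field on $X$ has $V(y)=e$.

**(P2)** Each $X^j$ is a union of at most $K$ sets, called *cells*, in each of which any two points $y,y'$ are joined by an arc of length at most $K\|y-y'\|$.

To obtain (P1), apply (F1) to the field that is zero on $X^{j-1}$ and equals $e$ at $y$.

**Proposition 2.4.** *Let $p\in(1,2)$, $\{\xi_t\}\subset X$ and $w_t\ge0$. Suppose that, for every $t$,*

$$\|\xi_{t+1}-\xi_t\|^p\le w_t,\qquad|\langle V(\xi_t),\xi_{t+1}-\xi_t\rangle|\le\Lambda^{p-1}w_t, \tag{9}$$

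*the latter for all $\Lambda\ge1$ and all $\Lambda$-Lipschitz stratified fields $V$ on $X$ with $\|V(\xi_t)\|\le2$. Then there is $A$, depending only on $K$, $m$ and $p$, such that*

$$\big(\operatorname{diam}\{\xi_a,\dots,\xi_b\}\big)^p\le A\,W(a,b),\qquad W(a,b):=\sum_{a\le t<b}w_t, \tag{10}$$

*for all $a\le b$. In particular, $\{\xi_t\}$ converges if $\sum w_t<\infty$.*

*Proof.* Let $c_p:=2^{2/p}\sum_{k\ge1}k^{-2/p}$ and $\varepsilon_0:=1$. For $j=0,\dots,m$, choose $\eta_j>0$ and define $\varepsilon_{j+1}$ so that

$$\eta_j\le\frac{\varepsilon_j}{2000K^4},\qquad\frac{2Kc_p}{\varepsilon_j}\Big(\frac{3\eta_j}{\varepsilon_j}\Big)^{2/p}\le\frac{\eta_j}8,\qquad\varepsilon_{j+1}:=\frac{\eta_j}{60K}. \tag{11}$$

This is possible because $2/p>1$. Put $A:=24K\varepsilon_{m+1}^{-p}$.

Suppose that (10) fails, and take a counterexample with $b-a$ minimal. Let $\ell$ be the diameter in (10) and $W:=W(a,b)$, so that $AW<\ell^p$. By (9), every step in $[a,b]$ has length at most $\varepsilon_{m+1}\ell$.

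*Step 1: a part of the sequence that follows one $X^j$.* Let $(S_j)$ be the statement that, on some subinterval of $[a,b]$, the points $\xi_t$ have diameter at least $\varepsilon_j\ell$ and distance at least $\varepsilon_j\ell$ from $X^{j-1}$. Then $(S_0)$ is true and $(S_{m+1})$ is false. Choose $j$ such that $(S_j)$ holds on an interval $I$ and $(S_{j+1})$ fails. Set

$$\rho:=\varepsilon_j\ell,\qquad r:=\eta_j\ell,\qquad\delta:=3\varepsilon_{j+1}\ell=\frac r{20K}.$$

Every $\xi_t$ with $t\in I$ is within $\delta$ of $X^j$. Otherwise, take the index $t'\in I$ nearest to $t$ with $\|\xi_{t'}-\xi_t\|\ge\delta/3$. All points with indices between $t$ and $t'$ are within $2\delta/3$ of $\xi_t$, and so they satisfy $(S_{j+1})$.

Take two indices in $I$ whose points are at least $\rho$ apart. Cut the interval between them into consecutive pieces, ending each piece when the distance from its first point first reaches $r$. That distance is then at most $2r$, so there are at least $(\rho-r)/(2r)\ge\rho/(3r)\ge2$ complete pieces. One of them, $[a',b']$, satisfies

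$$\|\xi_{b'}-\xi_{a'}\|\ge r,\qquad\max_{a'\le t\le b'}\|\xi_t-\xi_{a'}\|\le2r,\qquad W(a',b')\le\frac{3r}\rho W. \tag{12}$$

*Step 2: the chord has a large tangential part.* For $t\in[a',b']$, pick $y_t\in X^j$ within $\delta$ of $\xi_t$, and put $y:=y_{a'}$. Then

$$\operatorname{dist}(y,X^{j-1})\ge\rho/2,\qquad\|y_t-y\|\le4r,\qquad\|y_{t+1}-y_t\|\le3\delta.$$

Let $P$ be the orthogonal projection onto $\mathrm{Tan}(y)^\perp$.

Suppose that $y_t$ and $y_{t'}$ lie in the same cell. By (P2), they are joined in $X^j$ by an arc of length at most $8Kr$. The arc stays within $12Kr\le\rho/4$ of $y$, hence at distance at least $\rho/4$ from $X^{j-1}$. If $e'$ is its unit tangent at a point $y'$, then (P1) gives a $(4K/\rho)$-Lipschitz stratified field $V'$ with $V'(y')=e'$. Since $PV'(y)=0$, we have $\|Pe'\|\le48K^2r/\rho$. Integration along the arc yields

$$\|P(y_{t'}-y_t)\|\le384K^3r^2/\rho.$$

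Now go from $a'$ to $b'$ as follows. Choose a cell containing the current point $y_t$, jump to the last index in $[a',b']$ whose point lies in that cell, and then advance by one index unless $b'$ has been reached. No cell is used twice. By (11),

$$\|P(\xi_{b'}-\xi_{a'})\|\le384K^4r^2/\rho+3K\delta+2\delta\le r/2.$$

Hence some unit vector $e\in\mathrm{Tan}(y)$ has $\langle e,\xi_{b'}-\xi_{a'}\rangle\ge r/2$.

By (P1), there is a stratified field $V$ with $V(y)=e$ and Lipschitz constant $\Lambda:=2K/\rho\ge1$. On $[a',b']$ it satisfies $\|V(\xi_t)-e\|\le3r\Lambda\le1/16$. Thus (9) applies to it, and

$$\langle V(\xi_{a'}),\xi_{b'}-\xi_{a'}\rangle\ge3r/8. \tag{13}$$

*Step 3: Young's estimate.* For integers $a'=t_0<\dots<t_k=b'$, consider the sum $\sum_{i<k}\langle V(\xi_{t_i}),\xi_{t_{i+1}}-\xi_{t_i}\rangle$. If $k\ge2$, some interior point has $W(t_{i-1},t_{i+1})\le2W(a',b')/(k-1)$. By minimality, (10) holds on all subintervals of $[a',b']$. Deleting $t_i$ therefore changes the sum by

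$$|\langle V(\xi_{t_i})-V(\xi_{t_{i-1}}),\xi_{t_{i+1}}-\xi_{t_i}\rangle|\le\Lambda\Big(\frac{2AW(a',b')}{k-1}\Big)^{2/p}.$$

Start from the finest partition and delete all interior points in this way. By (11), (12) and $AW<\ell^p$, the total change is at most $c_p\Lambda\ell^2(3r/\rho)^{2/p}\le r/8$. Together with (9), (12) and (13), this gives

$$\frac r4\le\sum_{a'\le t<b'}\langle V(\xi_t),\xi_{t+1}-\xi_t\rangle\le\Big(\frac{2K}\rho\Big)^{p-1}\frac{3r}\rho W.$$

Hence $\rho^p\le24KW$. It follows that $\ell^p\le AW$, a contradiction. □

### 2.2 Convergence of exact runs

Recall from [4, Theorem 3.1] that $s$ is a global minimizer of $\langle g,s\rangle+\frac12\langle Hs,s\rangle+\frac\sigma6\|s\|^3$ if and only if

$$g+Hs=-\lambda s,\qquad H+\lambda I\succeq0,\qquad\lambda=\tfrac\sigma2\|s\|. \tag{14}$$

**Theorem 2.5** (Exact runs)**.** *Assume **A1** and **A2**, and let the run be exact with Łojasiewicz exponent $\kappa$. Suppose that $\sum\bar\nu_t^q<\infty$ for some $q\in[1/3,1/2]$ with*

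$$q<\frac{2-\kappa}{3\kappa}.$$

*Then $\{x_t\}$ converges. In particular, if $\kappa<4/5$, the condition $\sum\bar\nu_t^{1/2}<\infty$ suffices.*

*Proof.* We discard finitely many iterations, so that (7) holds and $\|s_t\|,D_t\le1$. Put $\beta:=\min\{2,2/\kappa-1\}$. Since $3q<\beta\le2$, we can choose $p\in[3/2,2)$ with $1+(\beta-1)(p-1)\ge3q$. By (5),

$$\|s_t\|^p\le\|s_t\|^{1+(\beta-1)(p-1)}\le CD_t^q. \tag{15}$$

We will verify (9) with $w_t=CD_t^q$. Lemma 2.1 and Proposition 2.4 then complete the proof.

*The stratification.* Let $\mathbb R^m$ have coordinates $(x,z_1,\dots,z_n,a,(b_{ij})_{i,j=1}^n)$, with $x,z_i\in\mathbb R^n$ and $a,b_{ij}\in\mathbb R$. For each subsample $\mathcal G$, let $\Gamma_{\mathcal G}$ be the analytic graph given by

$$a=f_{\mathcal G}(x)-\bar f+\langle\nabla f_{\mathcal G}(x),z\rangle+\tfrac12\langle\nabla^2f_{\mathcal G}(x)z,z\rangle,\qquad b_{ij}=\langle\nabla^2f_{\mathcal G}(x)z_i,z_j\rangle, \tag{16}$$

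where $z:=z_1+\dots+z_n$.

For a given $t$, write $h=h_t$, $s=s_t$, $D=D_t$, $g=\nabla h(x_t)$ and $H=\nabla^2h(x_t)$. Decompose $s=z_1+\dots+z_n$ along an orthonormal eigenbasis of $H$, so that $Hz_i=\mu_iz_i$. Let $\zeta_t$ be the point of $\Gamma_{\mathcal G_t}$ over $(x_t,z_1,\dots,z_n)$, and let $\xi_t:=(x_t,0,\dots,0)$. By (7), Taylor's theorem and the boundedness of the Hessians along the run,

$$|a|\le|h(x_{t+1})-\bar f|+\tfrac L6\|s\|^3\le C\|s\|^{\beta+1},\qquad\|\zeta_t-\xi_t\|\le C\|s\|. \tag{17}$$

Let $X$ be a cube centered at the origin that contains all $\xi_t$ and $\zeta_t$. By (F1), it has a Lipschitz stratification in which the intersections of $X$ with each $\Gamma_{\mathcal G}$ and each coordinate hyperplane are unions of strata.

*Tangency relations.* Let $V$ be a $\Lambda$-Lipschitz stratified field with $\Lambda\ge1$ and $\|V(\xi_t)\|\le2$. The constants below do not depend on $V$ or $\Lambda$. We may assume $s\ne0$. If $\Lambda\|s\|^{\beta-1}\ge1$, then (15) gives

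$$|\langle V(\xi_t),\xi_{t+1}-\xi_t\rangle|\le2\|s\|\le2\|s\|(\Lambda\|s\|^{\beta-1})^{p-1}\le C\Lambda^{p-1}D^q,$$

as required. So assume $\Lambda\|s\|^{\beta-1}<1$, which implies $\Lambda\|s\|<1$.

Write $V(\zeta_t)=(v,\dot z_1,\dots,\dot z_n,\dot a,(\dot b_{ij}))$ and $\dot z:=\sum_i\dot z_i$. By (17), $\|v\|\le C$. Each scalar component of $V$ vanishes on the corresponding coordinate hyperplane. The Lipschitz property therefore gives

$$\|\dot z_i\|\le\Lambda\|z_i\|,\qquad|\dot a|\le\Lambda|a|,\qquad|\dot b_{ij}|\le\Lambda|b_{ij}|. \tag{18}$$

The vector $V(\zeta_t)$ is also tangent to $\Gamma_{\mathcal G_t}$. Differentiating (16) and using (14), we find, with $\mathcal T:=\nabla^3h(x_t)$,

$$\dot a=-\lambda\langle s,v+\dot z\rangle+\tfrac12\mathcal T[v,s,s], \tag{19}$$

$$\dot b_{ij}=\mathcal T[v,z_i,z_j]+\mu_j\langle\dot z_i,z_j\rangle+\mu_i\langle z_i,\dot z_j\rangle. \tag{20}$$

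*The third-order term.* By (14), $|\mu_i|\le\mu_i+2\lambda$. Hence, by Taylor's theorem and (5),

$$\sum_i|\mu_i|\|z_i\|^2\le\langle Hs,s\rangle+2\lambda\|s\|^2=-2\langle g,s\rangle-\langle Hs,s\rangle\le2D+\tfrac L3\|s\|^3\le CD.$$

We have two bounds for $|\mathcal T[v,z_i,z_j]|$. Assumption **A1** gives $L\|v\|\|z_i\|\|z_j\|$, while (18) and (20) give $2\Lambda(|\mu_i|+|\mu_j|)\|z_i\|\|z_j\|$. Their product yields

$$|\mathcal T[v,z_i,z_j]|^2\le C\Lambda(|\mu_i|+|\mu_j|)\|z_i\|^2\|z_j\|^2\le C\Lambda D\|s\|^2.$$

Taking square roots and summing over $i$ and $j$, we obtain $|\mathcal T[v,s,s]|\le C(\Lambda D)^{1/2}\|s\|$.

*Conclusion.* Insert this bound, (17) and (18) into (19), and divide by $\lambda\ge\sigma_0\|s\|$. The result is

$$|\langle v,s\rangle|\le C\Lambda\|s\|^\beta+C(\Lambda D)^{1/2}.$$

By (17), $\langle V(\xi_t),\xi_{t+1}-\xi_t\rangle$ differs from $\langle v,s\rangle$ by at most $C\Lambda\|s\|^2\le C\Lambda\|s\|^\beta$. Finally,

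$$\Lambda\|s\|^\beta\le\|s\|(\Lambda\|s\|^{\beta-1})^{p-1}\le C\Lambda^{p-1}D^q,\qquad(\Lambda D)^{1/2}\le\Lambda^{p-1}D^q.$$

The first estimate uses (15), and the second uses $p\ge3/2$ and $q\le1/2$. This proves (9). □

## 3 Examples

We now show that the exponents $1/3$ and $1/2$ cannot be increased. Call a tolerance *regular* if $\bar\nu_{t+1}/\bar\nu_t\to1$.

We take $\sigma_0=1$. Other values are covered by multiplying all components by $\sigma_0$ and using $\theta\min\{1,1/\sigma_0\}$ and $\bar\nu_t/\sigma_0$ in the construction. Every iteration below is accepted at its first trial, so $\sigma_t=1$ and $\sigma=2$ throughout. With $h=f_{\mathcal G_t}$, the tests (4) then follow from

$$h(x)-h(x+s)\ge\tfrac16\|s\|^3,\qquad\|\nabla h(x+s)\|\le\tfrac52\|s\|^2. \tag{21}$$

All the examples use the same rule for choosing the subsamples. Write $x=(u,x')\in\mathbb R\times\mathbb R^{n-1}$ and $r(x):=\|x'\|_\infty$.

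**Lemma 3.1.** *Let $S\subset\mathbb R^{n-1}\setminus\{0\}$ be a nonempty cone, $k>0$ and $c\in(0,1/2)$. Suppose that the following holds for every $x\in[-c,c]\times S$ with $r(x)\le c$, each sign $\pm$, and each of the intervals $J=[c,1-c]$ and $J=[1,1/c]$. Some iteration from $x$, with samples of fixed sizes and accepted at its first trial, has error (2) at most $r(x)^k/c$ and produces $x^+\in\mathbb R\times S$ with*

$$\frac{r(x^+)}{r(x)}\in J,\qquad c\le\pm\frac{u^+-u}{r(x)}\le\frac1c.$$

*Then, for every regular tolerance with $\sum\bar\nu_t^{1/k}=\infty$, some run made of these iterations satisfies **A2** and has $[-c/2,c/2]\times\{0\}$ as its set of limit points.*

*Proof.* Put $\tau_t:=\varepsilon\bar\nu_{t+t_0}^{1/k}$, with $t_0$ so large that $(1-c)\tau_t\le\tau_{t+1}\le\tau_t$ for all $t$. Write $r_t:=r(x_t)$, and start with $u_0=0$ and $r_0=\tau_0$. Use $J=[c,1-c]$ if $r_t>\tau_t$, and $J=[1,1/c]$ otherwise.

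In the first case, $c\le r_{t+1}/\tau_{t+1}\le r_t/\tau_t$. In the second, $r_t/\tau_t\le r_{t+1}/\tau_{t+1}\le2/c$. By induction,

$$c\tau_t\le r_t\le2\tau_t/c.$$

For small $\varepsilon>0$, this gives $r_t\le c^2/2$ and $\nu_t\le\bar\nu_t$.

Use the sign $+$ until $u_t>c/2$, then the sign $-$ until $u_t<-c/2$, and so on. This keeps $|u_t|\le c$, so the construction can always be continued. Since $\sum r_t=\infty$, the sign changes infinitely often. Since $r_t\to0$, the limit points are as stated. □

In the next two proofs, the terms $o(\cdot)$ and $\mathcal O(\cdot)$ refer to $r(x)\to0$ and are uniform over the points considered.

**Theorem 3.2** (Sharpness of the exponent $1/3$)**.** *There is a problem (1) with $n=2$, $d=5$, cubic polynomial components and $f$ bounded below that has the following property. For every regular tolerance with $\sum\bar\nu_t^{1/3}=\infty$, some run satisfies **A2**, has Łojasiewicz exponent $2/3$, and has a nondegenerate segment of limit points. The run can be chosen in either of two ways:*

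*(a) with every subproblem solved to global optimality;*

*(b) if $\theta>0$, with $\mathcal H_t=\mathcal G_t$ for all $t$.*

*Proof.* Write $x=(u,z)$, and let $S=(0,\infty)$ and $\gamma:=\sqrt2/50$. Define

$$f_1=\tfrac14(u-z)^2,\quad f_2=\tfrac14(u+z)^2,\quad f_3=\phi(z)-f_1-f_2,\quad f_4=-f_5=\tfrac43\gamma z^3,$$

so that $f=\phi/5$. The choice $\phi=0$ gives cubic polynomials. The proof also covers $\phi=z^4/(1+z^2)$, for which **A1** holds and the minimizers of $f$ form the line $z=0$.

We use $\mathcal G=\{1,2,3,4\}$ or $\mathcal G=\{1,2,3,5\}$. Then

$$h=f_{\mathcal G}=\epsilon\gamma z^3/3+\phi/4,\qquad g=\nabla h(x)=(0,\epsilon\gamma z^2+o(z^2)),$$

where $\epsilon=\pm1$ is at our disposal. Both functions satisfy (6) with $\kappa=2/3$ on the line $z=0$. A step of length $\mathcal O(z)$ has error (2) of order $\mathcal O(z^3)$.

(a) Take $\mathcal H=\{1\}$ or $\mathcal H=\{2\}$. The model Hessian is an orthogonal projection whose kernel is spanned by $e=(\pm1,1)/\sqrt2$, with the sign determined by $\mathcal H$. Let $e'$ be a unit vector orthogonal to $e$. By (14), the global minimizer satisfies

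$$\|s\|\langle s,e\rangle=-\langle g,e\rangle=-\epsilon z^2/50+o(z^2),\qquad(1+\|s\|)\langle s,e'\rangle=-\langle g,e'\rangle=\mathcal O(z^2).$$

Hence

$$s=-\epsilon\frac z{10}(\pm1,1)+o(z),\qquad\gamma z^2=(\sqrt2+o(1))\|s\|^2.$$

Along the step, the second coordinate stays between $(0.9-o(1))z$ and $(1.1+o(1))z$. It follows that

$$h(x)-h(x+s)\ge(0.81-o(1))\|s\|^3,\qquad\|\nabla h(x+s)\|\le(1.21\sqrt2+o(1))\|s\|^2.$$

So (21) holds for small $z$. The choice of $\mathcal G$ decides whether $z$ shrinks or grows, and the choice of $\mathcal H$ then decides the direction in which $u$ moves. Lemma 3.1 applies with $k=3$ and $c$ small.

(b) Take $\mathcal H=\mathcal G$. Let $\alpha\in(0,1)$ be the positive root of $\alpha^2+2\epsilon\gamma\alpha=\gamma$, and consider

$$s=z(\pm\eta,-\epsilon\alpha).$$

Note that $\gamma(1-\epsilon\alpha)=(\gamma+\alpha^2)/2>\alpha^2/2$ and $\gamma(1-\epsilon\alpha)^2=(1+\gamma)\alpha^2$. For $\eta=0$ and $\phi=0$, substitution gives $\nabla M(s)=0$ and

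$$M(s)\le-\tfrac16\|s\|^3,\qquad h(x)-h(x+s)\ge\tfrac12\|s\|^3,\qquad\|\nabla h(x+s)\|=(1+\gamma)\|s\|^2.$$

Since $\theta>0$, all inequalities in (3) and (21) are then strict. After division by $z^2$ or $z^3$, their two sides depend continuously on $\eta$ and do not depend on $x$. The term $\phi$ changes them by $o(1)$. Thus they remain valid for a fixed small $\eta>0$ and all small $z$, and Lemma 3.1 applies with $k=3$. □

**Remark 3.3.** For $\eta=0$ and $\phi=0$, the steps in part (b) satisfy (14), because $\alpha+2\epsilon\gamma=\gamma/\alpha>0$. The rule for $J$ in Lemma 3.1 then gives an exact run with $\nu_t\le(t+1)^{-3}$ and $\|s_t\|$ of order $1/t$. This run satisfies the hypotheses of Theorem 2.5 and has infinite length.

The last example relies on the fact that an exact cubic step towards a plane of minimizers can be oblique to that plane.

**Theorem 3.4** (Sharpness of the exponent $1/2$)**.** *There is a problem (1) with $n=3$, $d=8$, cubic polynomial components and a convex quadratic $f\ge0$ that has the following property. For every regular tolerance with $\sum\bar\nu_t^{1/2}=\infty$, some exact run satisfies **A2**, has Łojasiewicz exponent $1/2$, and has a nondegenerate segment of limit points.*

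*Proof.* Write $x=(u,y,z)$. For each of the four vectors $v=\pm(\frac12,\frac12),\ \pm(\frac12,\frac32)$, put $\omega:=(1+\|v\|^2)^{1/2}$ and $b:=2\omega v$, and take the two components

$$\tfrac12\big(1+\langle b,(u,y)\rangle\big)z^2,\qquad\tfrac12\big(1+\langle b,(u,z)\rangle\big)y^2.$$

The average of the eight components is $f=(y^2+z^2)/4$. Let $S$ consist of the pairs $(y,z)\ne0$ with $\min\{|y|,|z|\}\le r/10$, where $r=\max\{|y|,|z|\}$.

By symmetry, it suffices to treat $r=|z|$. We sample a single component $h$ of the first kind. Put $w:=(u,y)$ and $B:=1+\langle b,w\rangle$. Since $\|b\|<6$, we have $B\in[1/2,3/2]$ when $|u|\le1/20$ and $r$ is small. In the coordinates $(w,z)$,

$$g=\begin{pmatrix}z^2b/2\\ Bz\end{pmatrix},\qquad H=\begin{pmatrix}0&zb\\ zb^T&B\end{pmatrix}.$$

Let $s=(s_w,s_z)$ be a global minimizer of the model. Since $\|g\|=\mathcal O(r)$, $H\succeq-6rI$ and $M(s)\le0$, we have $s=o(1)$. The equations in (14) read

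$$(B+\|s\|)s_z=-z(B+\langle b,s_w\rangle),\qquad\|s\|s_w=-z(z/2+s_z)b.$$

The first gives $s_z=-z+o(r)$. The second then gives $\|s\|s_w=\omega r^2v+o(r^2)$. The map $v\mapsto(1+\|v\|^2)^{1/2}v$ is a homeomorphism of $\mathbb R^2$, so

$$s=(rv,-z)+o(r),\qquad\|s\|=\omega r+o(r). \tag{22}$$

We check (21). The decrease of $h$ is $Br^2/2+o(r^2)$, which exceeds $\|s\|^3/6$ for small $r$. Since $h$ is cubic,

$$\nabla h(x+s)=-\|s\|s+\big(s_z^2b/2,\ \langle b,s_w\rangle s_z\big)=\big(0,\ \omega(1-2\|v\|^2)rz\big)+o(r^2).$$

For $\|v\|^2=1/2$, its norm is $o(\|s\|^2)$. For $\|v\|^2=5/2$, its norm is $(4/\sqrt{3.5}+o(1))\|s\|^2$, and $4/\sqrt{3.5}<5/2$. Thus the step is accepted when $r$ is small.

By (22), $z^+=o(r)$ and $u^+-u=\pm r/2+o(r)$, with the sign of $v$. Moreover, $|y^+|/r$ lies in $[0.3,0.7]$ for $v=\pm(\frac12,\frac12)$ and in $[1.3,1.7]$ for $v=\pm(\frac12,\frac32)$. Hence $(y^+,z^+)\in S$, and the error (2) is $\mathcal O(r^2)$. Lemma 3.1 applies with $k=2$ and $c$ small. Near the resulting segment, each component is a squared coordinate times a positive factor, so (6) holds with $\kappa=1/2$. □

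Theorems 2.2, 2.5, 3.2 and 3.4 combine into the following characterization.

**Corollary 3.5.** *Fix $\sigma_0>0$, $\theta\ge0$ and a regular tolerance. Consider all problems satisfying **A1** and all runs of Algorithm 1 satisfying **A2**.*

*(a) All these runs converge if and only if $\sum\bar\nu_t^{1/3}<\infty$.*

*(b) Given $\kappa\in[1/2,4/5)$, all exact runs with Łojasiewicz exponent $\kappa$ converge if and only if $\sum\bar\nu_t^{1/2}<\infty$.*

## 4 Final remarks

For bounded runs on analytic problems with Lipschitz Hessians, errors of order $t^{-a}$ with $a>1$ make the sampled gradients vanish [6]. A guarantee that the iterates converge requires $a>3$. For exact runs with Łojasiewicz exponent below $4/5$, it requires only $a>2$. In the worst case, therefore, the savings from a smaller Hessian sample or an inexact subproblem solver must be paid for with more accurate function values.

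Two questions remain open. We have not determined the best exponent for exact runs when $\kappa\ge4/5$. Also, the sufficient conditions hold for every sampling rule, but the examples choose their subsamples adaptively, so weaker conditions might suffice almost surely under uniform random sampling.
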